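\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cS{\mathcal S}\def\cQ{\mathcal Q}\def\cT{\mathcal T}
\def\bC{\mathbf C}\def\one{\mathbf 1}\def\eps{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}_R}
\newcommand{\Ancrr}{\textsc{Ancrr}}
\newcommand{\conv}{\operatorname{conv}}

\title{Optimal Width-free Black-box Reductions for\\ Objective-robust Discrete Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study binary minimization problems whose objective ranges over a convex uncertainty set. Elbassioni reduced such problems to their nominal versions, with ratios growing as the square root of both the dimension and the width of the set, and asked whether these ratios can be improved. We remove the width from all of them, and lower the exponent of the dimension from $1/2$ to $1/4$ for his ellipsoidal sets. Oracle lower bounds show that the new ratios are optimal for reductions to an approximation algorithm, and optimal up to logarithmic factors for reductions to a negatively correlated rounding.
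\end{abstract}

\section{Introduction}

The costs in a discrete optimization (DO) problem are often estimates. Robust optimization replaces the estimate by a set of plausible cost vectors and judges each solution by the least favorable one. Good approximation algorithms are known for many problems with fixed costs, so it is natural to ask how much of their guarantee survives when they are used as black boxes for the robust problem. We answer this question for the uncertainty sets studied by Elbassioni~\cite{E19}.

\subsection{Approximation Algorithms and Integrality Gap Verifiers}

The nominal problem is to minimize $c^Tx$ over a non-empty set $\cS\subseteq\{0,1\}^n$, where $c\in\RR^n_+$. Its LP-relaxation has feasible region $\cQ$, with $\cS\subseteq\cQ\subseteq\RR^n_+$. The set $\cS$ is \emph{covering} if it is closed upwards in $\{0,1\}^n$.

\begin{definition}
Let $\alpha\ge1$. An $\alpha$-approximation algorithm maps $c\in\RR_+^n$ to $\widehat x\in\cS$ with $c^T\widehat x\le\alpha\min_{x\in\cS}c^Tx$. An $\alpha$-integrality gap verifier maps $c\in\RR^n_+$ and $x\in\cQ$ to $\widehat x\in\cS$ with $c^T\widehat x\le\alpha c^Tx$. An $\alpha$-\Ancrr\ verifier \cite{E19} maps $x\in\cQ$ to a random $\widehat x\in\cS$ with $\EE\widehat x\le\alpha x$ and
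\begin{equation}\label{nc}
\EE\prod_{j\in I}\widehat x_j\le\prod_{j\in I}\EE\widehat x_j\qquad\text{for all }I\subseteq[n].
\end{equation}
\end{definition}
A verifier applied to an optimal LP solution is an approximation algorithm, so the first assumption is weaker than the second.

\subsection{Examples: {\sc SetCover} and Matroid Bases}

The greedy algorithm for {\sc SetCover} with universe $V$ has $\alpha=O(\log|V|)$. Matroid bases, such as spanning trees, have a $1$-\Ancrr\ verifier by the following result, which we use in our lower bounds.

\begin{fact}[\cite{CVZ10}]\label{swap}
For every point $x$ of the base polytope of a matroid, there is a random base $\widehat x$ satisfying $\EE\widehat x=x$ and \eqref{nc}.
\end{fact}

\subsection{Robust Discrete Optimization Problems}

For a compact convex uncertainty set $\cC$, put
\[
f(x):=\max_{c\in\cC}c^Tx,\qquad \OPT:=\min_{x\in\cS}f(x).
\]
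The set is often an \emph{affine perturbation} $\{c^0+\bC\delta:\delta\in\cD\}$. Here $c^0\in\RR^n_+$, the columns $c^1,\dots,c^k$ of $\bC\in\RR_+^{n\times k}$ are the \emph{generators}, and $\cD\subseteq\RR^k$ is compact and convex. Then
\[
f(x)=(c^0)^Tx+g(\bC^Tx),\qquad\text{where } g(y):=\max_{\delta\in\cD}\delta^Ty.
\]

\subsection{Guarantees for a Robust DO Problem}

An algorithm is $\rho$-\emph{deterministically robust} if it always returns $\widehat x\in\cS$ with $f(\widehat x)\le\rho\cdot\OPT$. It is $\rho$-\emph{robust-with-high-probability} if it does so with probability $1-o(1)$. Running times count arithmetic operations, including square roots. As in \cite{E19}, we treat convex programs over $\cC$, $\cD$ and $\cQ$ as exactly solvable in polynomial time.

\subsection{Summary of Main Results}

Let $A,b,d$ be non-negative, let $A$ have no zero column, and let $D$ be symmetric positive definite. Inequalities between matrices are entrywise. We consider
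\begin{align*}
\cC_1&:=\{c^0+u:\ 0\le u\le d,\ Au\le b\},\\
\cC_2&:=\{c^0+\bC\delta:\ \delta\ge0,\ A\delta\le b\},\\
\cC_3&:=\{c^0+u:\ u\ge0,\ \|D^{-1}u\|_2\le1\},&&\text{where }D^{-2}\ge0,\\
\cC_4&:=\{c^0+\bC\delta:\ \delta\ge0,\ \|D^{-1}\delta\|_2\le1\},&&\text{where }D^{-2}\ge0,\\
\cC_5&:=\{c^0+\bC\delta:\ \|D^{-1}\delta\|_2\le1\},&&\text{where }\bC D^2\bC^T\ge0.
\end{align*}
The conditions on the right follow from those of \cite{E19}, which are $D^{-1}>0$ for $\cC_3,\cC_4$ and $D\bC^T\ge0$ for $\cC_5$. The ratios in \cite{E19} involve three \emph{widths}, each of which can be arbitrarily large:
\[
W_A:=\frac{\max_{i,j}a_{ij}}{\min_j\max_ia_{ij}},\qquad
W_D:=\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)},\qquad
W_C:=\frac{\text{largest entry of }\bC}{\text{smallest positive entry of }\bC}.
\]
Whether those ratios can be improved significantly is posed there as an open question. Table~\ref{tab} gives our answer.

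\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Set&Black box&Ratio in \cite{E19}&New ratio&Lower bound&Theorems\\\hline\hline
convex, in $\RR^n_+$&approx.&--&$(1+\eps)\sqrt{\alpha n}$&$(1-\eps)\sqrt{\alpha n}$&\ref{t-convex}, \ref{t-sharp}\\\hline
$\cC_1$&approx.&$O(\alpha+\sqrt{\alpha W_An})^\dagger$&$(1+\eps)\sqrt{\alpha n}$&$\Omega(\sqrt{\alpha n})$&\ref{t-convex}, \ref{t-lines}\\\hline
$\cC_3$&approx.&$O(\alpha+\sqrt{\alpha W_Dn})^\dagger$&$(1+\eps)\max\{\alpha,(\alpha n)^{1/4}\}$&&\ref{t-ell}\\
&&&$O(\alpha+(\alpha n/\log n)^{1/4})^*$&$\Omega(\alpha+(\alpha n/\log n)^{1/4})$&\ref{t-log}, \ref{t-rows}\\\hline
$\cC_5$&approx.&$O(\alpha\sqrt k)$&$(1+\eps)\max\{\alpha,(\alpha^3n)^{1/4}\}$&$(1-\eps)(\alpha^3n)^{1/4}$&\ref{t-ell}, \ref{t-sharp}\\\hline
$\cC_2$&\Ancrr&$O(\alpha\sqrt{W_AW_Ck\log k})^*$&$O(\alpha+\sqrt{\alpha k})^*$&$\Omega(\alpha+\sqrt{\alpha k/\log k})$&\ref{t-ancrr}, \ref{t-rows}\\\hline
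$\cC_4$&\Ancrr&$O(\alpha\sqrt{W_DW_Ck\log k})^*$&$O(\alpha+(\alpha k)^{1/4})^*$&$\Omega(\alpha+(\alpha k/\log k)^{1/4})$&\ref{t-ancrr}, \ref{t-rows}\\\hline
\end{tabular}
\caption{Polynomial-time reductions. Ratios marked $*$ hold with high probability, the others deterministically. Those marked $\dagger$ need a covering $\cS$. The lower bounds hold for randomized reductions with polynomially many queries, in the ranges of $\alpha$ given in Section~\ref{s-lb}.}\label{tab}
\end{table}

All four width-dependent ratios of \cite{E19} are thus replaced by width-free ones. For $\cC_1$ and $\cC_3$ we need neither an LP-relaxation nor the covering property. The main gain is the exponent $1/4$ for ellipsoids. For $\cC_3$ we determine the best ratio up to a constant factor, and for $\cC_5$ up to a factor $1+\eps$.

There are two qualifications. The bound $O(\alpha\sqrt k)$ for $\cC_5$ also covers non-binary sets; we improve it for binary sets with $k\gg\sqrt{n/\alpha}$, and show that it is optimal as a function of $\alpha$ and $k$ alone. In the last two rows, a logarithmic gap remains.

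\subsection{Some Related Work}

The closest work is \cite{E19}; our comparisons refer to its arXiv text. It extends the reduction of Bertsimas and Sim~\cite{BS03} for budget uncertainty. For $K$ explicit scenarios, averaging loses a factor $K$, and \cite{CG16,G18} refine this method. Better ratios are known for particular problems, such as shortest paths and spanning trees~\cite{KZ18}.

Replacing an objective by the square root of a linear function is the method of Goemans, Harvey, Iwata and Mirrokni~\cite{GHIM09}. It was applied to constrained submodular minimization in~\cite{IJB13} and to maxima of linear functions in~\cite{BDF12}. In particular, the existence of the weights in Lemma~\ref{l-two} is a known consequence of John's theorem, and the order $\sqrt{\alpha n}$ in Theorem~\ref{t-convex} is what that method suggests. For general convex sets we add a short construction of the weights with no logarithmic loss, and a matching lower bound.

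Several other tools are borrowed. The point $u$ in Lemma~\ref{l-two} is an approximate Lozanovskii factorization~\cite{L69}. Lemma~\ref{l-scale} combines symmetric matrix scaling~\cite{S64,MO68} with the Schur test. Claim~\ref{c-perc} uses Novikoff's analysis of the perceptron~\cite{N62}. Strengthening a relaxation by sums of $q$th powers follows Azar and Epstein~\cite{AE05}, and Claim~\ref{c-mom} is an inequality of Rosenthal's type~\cite{R70}. Hiding a random solution is a standard way to prove oracle lower bounds; see, e.g.,~\cite{SF11}.

\medskip
\noindent{\bf Outline of the techniques.}
Powers of a binary variable are linear, so the black box can handle a weighted $\ell_q$ norm for any $q$. A general uncertainty set is within $\sqrt n$ of the case $q=2$. We show by matrix scaling that the ellipsoids in $\cC_3$ are within $n^{1/4}$ of the case $q=4$. For $\cC_5$, the same scaling bounds the fourth power of the perturbation term by a product of three linear functions. To gain the last logarithmic factor for $\cC_3$, we sample a set of coordinates whose uncertainty is paid for in advance. With inverse polynomial probability, the sample contains a whole run of the perceptron on the unknown optimum.

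\section{A Deterministically Robust Algorithm for Convex Uncertainty}

Products, quotients and powers of vectors are componentwise. We write $e_j$ for a unit vector, $\one_H$ for an indicator vector, and $a(H):=\sum_{j\in H}a_j$. Until Section~\ref{s-lb}, $x^*$ is an optimal solution of the robust problem.

If $\varphi:\RR^k_+\to\RR_+$ is monotone, subadditive and positively homogeneous, then
\begin{equation}\label{cs}
\varphi(\sqrt{yz})^2\le\varphi(y)\varphi(z)\qquad(y,z\in\RR^k_+).
\end{equation}
To see this, apply $\varphi$ to $\sqrt{yz}\le(ty+z/t)/2$ and optimize over $t>0$. The function $f$ has these three properties for all the sets we consider, and so does $g$ when $\cD\subseteq\RR^k_+$.

\begin{lemma}\label{l-two}
Let $\cD\subseteq\RR^k_+$ be compact and convex, and let $\eps\in(0,1]$. With $O(\eps^{-2}k\log(2k))$ linear maximizations over $\cD$ we can find $w\in\RR^k_+$ such that
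\[
g(y)^2\le w^Ty^2\le(1+\eps)k\,g(y)^2\qquad\text{for all }y\in\RR^k_+.
\]
\end{lemma}
\begin{proof}
Put $a_r:=g(e_r)$. Coordinates with $a_r=0$ get weight $0$ and can be deleted, so assume $a>0$. Let $u\in\cD$ be the average of $k$ points attaining $a_1,\dots,a_k$. Then $u\ge a/k$.

Put $s:=\eps/2$. While $g(\one/u)>(1+\eps)k$, take $\delta\in\cD$ attaining this value and replace $u$ by $(u+\frac sk\delta)/(1+\frac sk)\in\cD$. This multiplies $\prod_ru_r$ by
\[
\frac{\prod_r(1+\frac sk\delta_r/u_r)}{(1+\frac sk)^k}\ge\frac{1+s(1+\eps)}{e^s}\ge\frac{1+s+2s^2}{1+s+s^2}\ge1+\frac{s^2}2.
\]
Since $u\le a$ throughout, the product grows by a factor of at most $k^k$ in total. This bounds the number of steps.

At termination set $w:=(1+\eps)k\,au$. By \eqref{cs} and subadditivity,
\[
g(y)^2\le g(\one/u)\,g(uy^2)\le(1+\eps)k\sum_ra_ru_ry_r^2=w^Ty^2.
\]
Also $\sum_ra_ru_ry_r^2\le(\max_ra_ry_r)\,u^Ty\le g(y)^2$, by monotonicity and because $u\in\cD$.
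\end{proof}

\begin{theorem}\label{t-convex}
For every compact convex $\cC\subseteq\RR^n_+$ and $\eps\in(0,1]$, there is a polynomial-time $\sqrt{(1+\eps)\alpha n}$-deterministically robust algorithm that makes one call to an $\alpha$-approximation algorithm.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l-two} to $\cC$, and let $\widehat x$ be the answer to the objective $w$. Binary vectors satisfy $x^2=x$, so
$f(\widehat x)^2\le w^T\widehat x\le\alpha w^Tx^*\le(1+\eps)\alpha n\,f(x^*)^2$.
\end{proof}

\begin{remark}\label{r-guess}
The remaining algorithms try every value $\tau$ in
\[
\cT_\eps:=\{i\eps f(e_j):\ j\in[n],\ f(e_j)>0,\ i=1,\dots,\lceil n/\eps\rceil\}
\]
and return the solution with the smallest value of $f$. They also solve the nominal problem approximately for the objective $(f(e_j))_j$. This finds an optimum when $\OPT=0$, so we assume $\OPT>0$. If $j$ maximizes $f(e_j)$ over the support of $x^*$, then $f(e_j)\le\OPT\le nf(e_j)$. Hence for each $V\in[0,\OPT]$, some $\tau\in\cT_\eps$ satisfies $V\le\tau\le V+\eps\OPT$.
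\end{remark}

\section{Deterministically Robust Algorithms for Ellipsoidal Uncertainty}

For a positive semidefinite matrix $P$, write $\|z\|_P:=\sqrt{z^TPz}$. If $P\ge0$, this function is monotone on the non-negative orthant.

\begin{lemma}\label{l-scale}
Let $P\in\RR_+^{k\times k}$ be symmetric positive semidefinite with positive diagonal, and let $\eps\in(0,1]$. In time polynomial in $k/\eps$ we can find $p>0$ such that $v:=Pp$ satisfies $1\le p_jv_j\le1+\eps$ for all $j$. For such a $p$,
\begin{equation}\label{schur}
\sigma:=\|p\|_P^2\le(1+\eps)k,\qquad\text{and}\qquad\|z\|_P^2\le\sum_jv_j^2z_j^2\quad\text{for all }z.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(p):=\frac12p^TPp-\sum_j\ln p_j$. Dropping the off-diagonal terms shows that $\psi\ge\frac12\sum_j\ln P_{jj}$. Start at $p_j=P_{jj}^{-1/2}$, where $\psi$ exceeds this bound by at most $k^2/2$.

While some $j$ has $|\ln(p_jv_j)|>\eps/3$, divide $p_j$ by the number $t>0$ that makes $p_jv_j=1$. Let $\lambda\in(0,1]$ be the new value of $P_{jj}p_j^2$. The old value of $p_jv_j$ was $\lambda t^2+(1-\lambda)t$, which lies between $t$ and $t^2$. Thus $|\ln t|>\eps/6$, and $\psi$ decreases by
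\[
\lambda\frac{t^2-1}2+(1-\lambda)(t-1)-\ln t\ \ge\ t-1-\ln t=\Omega(\eps^2).
\]
So the loop ends after $O(k^2/\eps^2)$ steps. Rescaling $p$ then puts all products $p_jv_j$ in $[1,e^{2\eps/3}]\subseteq[1,1+\eps]$. Their sum is $\sigma$.

Finally, multiply $2z_iz_j\le z_i^2p_j/p_i+z_j^2p_i/p_j$ by $P_{ij}\ge0$ and sum. This gives $\|z\|_P^2\le\sum_jz_j^2v_j/p_j$, and $1/p_j\le v_j$.
\end{proof}

Consider now $\cD=\{\delta\in\RR^k_+:\|\delta\|_P\le1\}$ with $P=D^{-2}\ge0$, and put $a_j:=1/P_{jj}$. For $y,z\ge0$ we have
\begin{equation}\label{basic}
z^Ty\le\|z\|_P\,g(y),\qquad g(Pz)\le\|z\|_P,\qquad\max_ja_jy_j^2\le g(y)^2\le\sum_ja_jy_j^2.
\end{equation}
The first inequality holds by the definition of $g$, and with $z=e_j$ it gives the lower bound in the third. The second is Cauchy--Schwarz. The last upper bound is Cauchy--Schwarz combined with $\sum_jP_{jj}\delta_j^2\le\|\delta\|_P^2$ for $\delta\ge0$.

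\begin{lemma}\label{l-four}
For this set $\cD$ and $\eps\in(0,1]$, we can find in polynomial time $w\in\RR_+^k$ and $\sigma\le(1+\eps)k$ such that
\[
g(y)^4\le w^Ty^4\le\sigma\,g(y)^4\qquad\text{for all }y\in\RR^k_+.
\]
\end{lemma}
\begin{proof}
Take $v,\sigma$ from Lemma~\ref{l-scale} and set $w:=\sigma a/v^2$. By \eqref{cs} and \eqref{basic},
\[
g(y)^4\le g(v)^2\,g(y^2/v)^2\le\sigma\sum_ja_jy_j^4/v_j^2=w^Ty^4.
\]
Next let $z:=y/v^2$. By \eqref{schur}, $\|z\|_P^2\le z^Ty$, so the first inequality of \eqref{basic} gives $z^Ty\le g(y)^2$. Therefore $w^Ty^4\le\sigma(\max_ja_jy_j^2)\,z^Ty\le\sigma g(y)^4$.
\end{proof}

\begin{theorem}\label{t-ell}
Let $\eps\in(0,1]$. With $O(n^2/\eps)$ calls to an $\alpha$-approximation algorithm, we obtain a polynomial-time deterministically robust algorithm with ratio
\begin{itemize}
\item[(i)] $(1+\eps)\max\{\alpha,(\alpha n)^{1/4}\}$ for $\cC_3$;
\item[(ii)] $(1+\eps)\max\{\alpha,(\alpha^3n)^{1/4}\}$ for $\cC_5$.
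\end{itemize}
\end{theorem}
\begin{proof}
Write $f(x)=(c^0)^Tx+h(x)$.

\begin{claim}\label{c-lin}
Let $\theta\in(0,1]$ and $\sigma>0$. Suppose that for each $\tau>0$ we can compute $\ell\in\RR^n_+$ such that, for all binary $x$,
\[
h(x)\le\sigma^{1/4}\tau\,(\ell^Tx)^\theta,\qquad\text{and}\qquad h(x)\le\tau\ \Longrightarrow\ \ell^Tx\le1.
\]
Then one call for each $\tau\in\cT_\eps$ gives the ratio $(1+\eps)\max\{\alpha,\rho\}$, where $\rho:=\sigma^{1/4}\alpha^\theta$.
\end{claim}
\begin{proof}
Use the objective $c:=c^0+(\theta\rho\tau/\alpha)\ell$. The inequality $t^\theta\le1-\theta+\theta t$ at $t=\ell^Tx/\alpha$ shows that $f(x)\le(1-\theta)\rho\tau+c^Tx$ for all binary $x$. By Remark~\ref{r-guess}, some guess has $h(x^*)\le\tau\le h(x^*)+\eps\OPT$. For this guess the answer satisfies
\[
f(\widehat x)\le(1-\theta)\rho\tau+\alpha c^Tx^*\le\alpha(c^0)^Tx^*+\rho\tau\le(1+\eps)\max\{\alpha,\rho\}\OPT.\qedhere
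\]
\end{proof}

For (i) we have $h=g$. By Lemma~\ref{l-four}, the claim applies with $\ell:=w/(\sigma\tau^4)$ and $\theta=1/4$.

For (ii) we have $h(x)=\|x\|_P$ with $P:=\bC D^2\bC^T\ge0$. Coordinates with $P_{jj}=0$ do not affect $h$; we give them $\ell_j=0$ and ignore them. (If $P=0$, the problem is the nominal one.) Apply Lemma~\ref{l-scale}, and put $u:=v/\sqrt\sigma$ and $b_j:=P_{jj}$. Let $x$ be binary. Cauchy--Schwarz and $P\ge0$ give, respectively,
\begin{equation}\label{low}
u^Tx=\frac{p^TPx}{\|p\|_P}\le h(x),\qquad b^Tx\le h(x)^2.
\end{equation}
In the other direction, \eqref{schur} gives $h(x/\sqrt u)^2\le\sum_jv_j^2x_j/u_j=\sigma u^Tx$. The triangle inequality and Cauchy--Schwarz give
$h(x\sqrt u)^2\le(\sum_j\sqrt{b_ju_j}\,x_j)^2\le(b^Tx)(u^Tx)$. Hence, by \eqref{cs},
\[
h(x)^4\le\sigma\,(u^Tx)^2\,(b^Tx).
\]
Set $\ell:=\frac13(2u/\tau+b/\tau^2)$. The inequality of arithmetic and geometric means yields $h(x)^4\le\sigma\tau^4(\ell^Tx)^3$. By \eqref{low}, $h(x)\le\tau$ implies $\ell^Tx\le1$. So the claim applies with $\theta=3/4$.

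In both cases $\sigma\le(1+\eps)n$. Running the argument with $\eps/3$ in place of $\eps$ finishes the proof.
\end{proof}

\section{A Robust-with-high-probability Algorithm for Ellipsoidal Uncertainty}

For $\cC_3$, further calls buy a better ratio. The choice $L=\ln n$ below gives a polynomial-time algorithm.

\begin{theorem}\label{t-log}
Let $1\le L\le n$. For $\cC_3$ there is an $O(\alpha+(\alpha n/L)^{1/4})$-robust-with-high-probability algorithm that makes $O(n^3e^{3L})$ calls to an $\alpha$-approximation algorithm and spends polynomial time per call.
\end{theorem}
\begin{proof}
For each $\tau\in\cT_1$, divide all costs by $\tau$ and run the trials below. We analyze a guess with $\OPT\le\tau\le2\OPT$, so that after scaling $\frac12\le f(x^*)\le1$. Let $P$ and $a$ be as in \eqref{basic} for the scaled instance, and apply Lemma~\ref{l-scale} with $\eps=1$. Put
\[
R:=\sqrt{\alpha n/L}\ge1,\qquad M:=\lceil RL\rceil\le2RL,\qquad J:=\{j:p_j\ge\sqrt{R/n}\}.
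\]
A \emph{trial} has three steps.
\begin{enumerate}
\item Draw $j_1,\dots,j_M$ independently and uniformly from $[n]$. If $j_i\in J$, \emph{keep} the $i$th draw with probability $1/(1+La_{j_i})$, using an independent coin. Other draws are not kept.
\item Let $z:=\sum_{i\text{ kept}}a_{j_i}e_{j_i}$ and $H:=([n]\setminus J)\cup\{j:(Pz)_j\ge1\}$.
\item Call the approximation algorithm on $c:=c^0+\frac\alpha R\,a\one_{[n]\setminus H}$, obtaining $\widehat x$.
\end{enumerate}

\begin{claim}\label{c-norm}
$\EE\|z\|_P^2\le10R$.
\end{claim}
\begin{proof}
Since $a_j/(1+La_j)\le1/L$, we have $0\le\EE z\le\frac{M}{nL}\one_J\le2\sqrt{R/n}\,p$. Thus $\|\EE z\|_P^2\le4R\sigma/n\le8R$. The vector $z$ is a sum of $M$ independent vectors, and $\|a_je_j\|_P^2=a_j$. Therefore
\[
\EE\|z\|_P^2\le\|\EE z\|_P^2+\frac Mn\sum_{j\in J}\frac{a_j}{1+La_j}\le8R+\frac ML\le10R.\qedhere
\]
\end{proof}

For the analysis we define a process that depends on $x^*$ and the draws, but not on the coins. Let $z^0:=0$ and
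\[
U_i:=\{j\in J:\ x^*_j=1,\ (Pz^i)_j<1\}.
\]
Call the $i$th draw a \emph{hit} if $j_i\in U_{i-1}$. After a hit set $z^i:=z^{i-1}+a_{j_i}e_{j_i}$; otherwise set $z^i:=z^{i-1}$.

\begin{claim}\label{c-perc}
We always have $\one^Tz^M\le\|z^M\|_P\le3$. Moreover, $\EE\,a(U_M)\le3R/\alpha$.
\end{claim}
\begin{proof}
A hit at $j$ increases the sum of the coordinates by $a_j$. It increases the squared norm by $2a_j(Pz^{i-1})_j+a_j\le3a_j$. So $\|z^M\|_P^2\le3\cdot\one^Tz^M$. As $z^M$ vanishes outside the support of $x^*$, \eqref{basic} gives
\[
\one^Tz^M=(z^M)^Tx^*\le\|z^M\|_P\,g(x^*)\le\|z^M\|_P.
\]
These two bounds prove the first assertion.

Given the earlier draws, the $i$th draw increases the sum of the coordinates by $a(U_{i-1})/n$ in expectation. The sets $U_i$ decrease with $i$, since $P\ge0$. Hence $3\ge\frac Mn\EE\,a(U_M)$. Finally, $n/M\le n/(RL)=R/\alpha$.
\end{proof}

Let $z'\le z$ be the contribution of the kept draws that are not hits. By the two claims and Markov's inequality, with probability at least $1/2$,
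\begin{equation}\label{good}
\|z'\|_P^2\le40R\qquad\text{and}\qquad a(U_M)\le12R/\alpha.
\end{equation}
This event is determined by the draws and by the coins of the non-hits. Conditioned on these, all hits are kept with probability
\[
\prod_{i\text{ hit}}\frac1{1+La_{j_i}}\ge\exp(-L\cdot\one^Tz^M)\ge e^{-3L}.
\]
So with probability at least $e^{-3L}/2$, both \eqref{good} and $z=z^M+z'$ hold. Suppose they do.

Every $j\notin H$ with $x_j^*=1$ then lies in $U_M$. Thus $c^Tx^*\le1+12$ and $c^T\widehat x\le13\alpha$. It follows that $(c^0)^T\widehat x\le13\alpha$ and $\sum_{j\notin H}a_j\widehat x_j\le13R$.

For $j\notin J$ we have $v_j\ge1/p_j>\sqrt{n/R}$. Hence $\one_H\le\sqrt{R/n}\,Pp+Pz$, and \eqref{basic} gives
\[
g(\one_H)\le\sqrt{2R}+\|z\|_P\le\sqrt{2R}+3+\sqrt{40R}\le11\sqrt R.
\]
Using \eqref{basic} once more,
\[
f(\widehat x)\le(c^0)^T\widehat x+g(\one_H)+\Big(\sum_{j\notin H}a_j\widehat x_j\Big)^{1/2}\le13\alpha+15\sqrt R\le\big(26\alpha+30(\alpha n/L)^{1/4}\big)f(x^*).
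\]
With $\lceil2ne^{3L}\rceil$ trials per guess, the failure probability is at most $e^{-n}$.
\end{proof}

\section{Robust-with-high-probability Algorithms for Affine Perturbations}

With negatively correlated rounding, the number of generators takes the place of $n$.

\begin{theorem}\label{t-ancrr}
With polynomially many calls to an $\alpha$-\Ancrr\ verifier, we obtain a polynomial-time robust-with-high-probability algorithm with ratio
\begin{itemize}
\item[(i)] $O(\alpha+\sqrt{\alpha k})$ for every affine perturbation with $\cD\subseteq\RR^k_+$, in particular for $\cC_2$;
\item[(ii)] $O(\alpha+(\alpha k)^{1/4})$ for $\cC_4$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $q=2$ in (i) and $q=4$ in (ii). Lemmas~\ref{l-two} and~\ref{l-four} give $w\ge0$ with $g(y)^q\le w^Ty^q\le2k\,g(y)^q$ for all $y\ge0$. Put $s_j:=\sum_{r=1}^kw_r(c^r_j)^q$. Every binary $x$ satisfies
\[
s^Tx\le\sum_{r=1}^kw_r\big((c^r)^Tx\big)^q\le2k\,f(x)^q.
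\]
Hence for a guess $\tau\in\cT_1$ with $\OPT\le\tau\le2\OPT$, the convex system
\[
x\in\cQ,\qquad f(x)\le\tau,\qquad s^Tx\le2k\tau^q
\]
is satisfied by $x^*$. Compute a solution $\bar x$, round it to $\widehat x$, and put $\pi:=\alpha\bar x\ge\EE\widehat x$.

\begin{claim}\label{c-mom}
For every $b\in\RR^n_+$, we have $\EE\big[(b^T\widehat x-2b^T\pi)_+^q\big]\le5^q\sum_jb_j^q\pi_j$.
\end{claim}
\begin{proof}
If the sum on the right vanishes, then $b^T\widehat x=0$ almost surely. Otherwise scale $b$ so that the sum is $1$. Write $b^T\widehat x=Y+Z$, where $Y$ collects the terms with $b_j>1$.

For $1\le i\le q$ we have $\sum_{j:b_j>1}b_j^i\pi_j\le1$. Expand $Y^q$, and group the terms by the partition of the $q$ factors into classes with equal index. By \eqref{nc}, each partition contributes at most a product of such sums to the expectation. There are $2$ partitions for $q=2$ and $15$ for $q=4$, so $(\EE Y^q)^{1/q}\le2$.

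The polynomial $e^Z=\prod_{j:b_j\le1}(1+(e^{b_j}-1)\widehat x_j)$ has non-negative coefficients. So \eqref{nc} and $e^{b_j}-1\le2b_j$ give $\EE e^Z\le e^{2b^T\pi}$. Thus $\Pr[Z-2b^T\pi\ge t]\le e^{-t}$, and $\EE[(Z-2b^T\pi)_+^q]\le q!\le3^q$. Minkowski's inequality completes the proof.
\end{proof}

Let $\Delta:=(\bC^T\widehat x-2\bC^T\pi)_+$. Applying the claim to each generator gives
\[
\EE\,g(\Delta)^q\le\sum_rw_r\EE\Delta_r^q\le5^q\,s^T\pi\le5^q\cdot2\alpha k\tau^q.
\]
Since $f(\widehat x)\le(c^0)^T\widehat x+2\alpha g(\bC^T\bar x)+g(\Delta)$, we get $\EE f(\widehat x)\le(2\alpha+5(2\alpha k)^{1/q})\tau$. By Markov's inequality, the best of $n$ independent roundings is at most twice this bound with probability at least $1-2^{-n}$.
\end{proof}

\section{Lower Bounds for Black-box Reductions}\label{s-lb}

A \emph{reduction} is a randomized algorithm that knows $n$, $\alpha$ and $\cC$ and has unlimited computing power. It learns about $\cS$ and $\cQ$ only through \emph{queries}. A query minimizes a non-negative objective over $\cQ$, separates a point from $\cQ$, or calls an $\alpha$-approximation algorithm or an $\alpha$-integrality gap verifier. The reduction \emph{achieves ratio} $\rho$ if, for every instance and all valid oracles, it returns $x\in\cS$ with $f(x)\le\rho\cdot\OPT$ with probability at least $1/2$.

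Our instances consist of a non-empty covering set $\cB\subseteq\{0,1\}^n$ of \emph{decoys}, a random binary vector $x^*$, and a number $\kappa\in[1,\alpha]$. Put
\[
\cS:=\cB\cup\{x\in\{0,1\}^n:x\ge x^*\},\qquad\cQ_0:=\tfrac1\kappa\conv\cB+\RR_+^n,\qquad\cQ:=\conv(\cQ_0\cup\{x^*\})+\RR_+^n.
\]
Note that $\cS$ is covering and $\cS\subseteq\cQ$. A vector $c\in\RR^n_+$ \emph{exposes} $x^*$ if $\kappa\,c^Tx^*<\min_{x\in\cB}c^Tx$.

\begin{lemma}\label{l-hide}
Suppose that each fixed $c\in\RR_+^n$ exposes $x^*$ with probability at most $\eta$. Then there are valid oracles against which any reduction with $N$ queries returns a member of $\cS\setminus\cB$ with probability at most $(N+1)\eta$. If $\cB$ is the family of spanning sets of a matroid, this remains true when queries to a $2\kappa$-\Ancrr\ verifier are allowed too.
\end{lemma}
\begin{proof}
We assign to each query a \emph{test vector} and a \emph{default answer}, both independent of $x^*$. The oracle gives the default answer unless the test vector exposes $x^*$.

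For a query with objective $c$, the test vector is $c$. The default is a fixed minimizer of $c$ over $\cB$, divided by $\kappa$ in the case of minimization over $\cQ$. If $c$ exposes $x^*$, the answer is $x^*$. In both cases the approximation algorithm and the verifier return a point of cost at most $\kappa\min_{x\in\cQ}c^Tx$, as required.

For separation of $y\in\cQ_0$, the test vector is $0$ and the answer is ``$y\in\cQ$''. For $y\notin\cQ_0$, the test vector is a fixed $c\ge0$ with $c^Ty<\mu:=\min_{x\in\cQ_0}c^Tx$. The default is the inequality $c^Tx\ge\mu$, which is valid for $\cQ$ unless $c$ exposes $x^*$. In that case any correct answer is given.

Consider an \Ancrr\ query $y$. If $2y\in\cQ_0$, then $2\kappa y$ dominates a point of the base polytope. We round this point by Fact~\ref{swap} and use the test vector $0$. Otherwise $y\notin\cQ_0$. We use the test vector for separating $y$, and the default is to reject the query because $y\notin\cQ$. If in fact $y\in\cQ$, then $y\ge\lambda x^*+(1-\lambda)y'$ for some $y'\in\cQ_0$ and $\lambda\in[0,1]$. Here $\lambda>1/2$, as $2y\notin\cQ_0$. So $x^*\le2y$, and returning $x^*$ is valid.

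Fix all random bits other than $x^*$, and run the reduction with default answers. This produces at most $N$ test vectors and an output $x$, all independent of $x^*$. The real run is the same unless one of the test vectors exposes $x^*$. If $x\in\cS\setminus\cB$, then $x\ge x^*$ and $x$ dominates no decoy, so $\one-x$ exposes $x^*$. A union bound finishes the proof.
\end{proof}

Below, the coordinates are the cells of disjoint grids, each with $K$ columns and $m$ rows. Unused coordinates pad the dimension to $n$. We identify binary vectors with sets.

\begin{theorem}\label{t-sharp}
Fix $\eps\in(0,\frac12)$ and let $n/\alpha$ be sufficiently large. A reduction needs $\exp(\Omega(\eps^3\sqrt{n/\alpha}))$ queries to achieve ratio $(1-2\eps)\sqrt{\alpha n}$ for convex sets in $\RR^n_+$, or ratio $(1-2\eps)(\alpha^3n)^{1/4}$ for $\cC_5$.
\end{theorem}
\begin{proof}
Use one grid with $K:=\lfloor\sqrt{n/\alpha}\rfloor$ and $m:=\lfloor\alpha K\rfloor$. Put $s:=\lfloor(1-\eps)m\rfloor$ and $\kappa:=\alpha$. A decoy is a set containing $s$ cells of one column. The set $x^*$ has one independent uniform cell in each column.

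Fix $c\ge0$. If some decoy has cost $0$, then $c$ exposes nothing. Otherwise scale $c$ so that the cheapest decoy costs $s$, and put $c'_j:=\min\{c_j,1/\eps\}$. In every column the average of $c'$ is at least $1$. Indeed, either the $s$ cheapest entries are unchanged, and their average is at least $1$, or at least $m-s\ge\eps m$ entries equal $1/\eps$.

So $\eps(c')^Tx^*$ is a sum of independent variables in $[0,1]$, with mean at least $\eps K$. Exposure implies $(c')^Tx^*<s/\alpha\le(1-\eps)K$. By the Chernoff bound, Lemma~\ref{l-hide} applies with $\eta=e^{-\eps^3K/2}$.

Let $c^0=0$, and take the indicator vectors of the columns as generators. If $\cD$ is the unit simplex, then $f(x^*)=1$. If $\cD$ is the unit ball, then $f(x^*)=\sqrt K$. In both cases every decoy has $f\ge s$. As $n/\alpha\to\infty$, we have $s\sim(1-\eps)\sqrt{\alpha n}$ and $s/\sqrt K\sim(1-\eps)(\alpha^3n)^{1/4}$.
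\end{proof}

In the second instance $k=K$, $D=I$ and $s/\sqrt K\sim(1-\eps)\alpha\sqrt k$. So the bound $O(\alpha\sqrt k)$ of \cite{E19} cannot be improved in terms of $\alpha$ and $k$ alone.

\begin{theorem}\label{t-lines}
Fix $\nu,\xi>0$ and let $\alpha\le n^{1-\xi}$. Any ratio achieved for $\cC_1$ with $n^\nu$ queries is $\Omega_{\nu,\xi}(\sqrt{\alpha n})$. This holds even if $A$ is a $0/1$ matrix with $O(n^2)$ rows.
\end{theorem}
\begin{proof}
Let $t>8\nu/\xi$ be a fixed multiple of $4$, and let $n$ be large. Choose a prime $m$ between $\frac14\sqrt{\alpha n/t}$ and $\frac12\sqrt{\alpha n/t}$. Put $K:=\lceil m/\alpha\rceil\le m$, $s:=\lfloor m/8\rfloor$ and $\kappa:=\alpha$. Use $t$ grids; they have $tKm\le n/4+tm\le n$ cells.

A \emph{line} in a grid is a set $\{(i,\ \beta i+\gamma\bmod m):i\in[K]\}$ with $\beta,\gamma\in\ZZ_m$. It has one cell in each column. For a uniform line, these cells are uniform and pairwise independent. Let $x^*$ consist of one independent uniform line in each grid. A decoy is a set that, in each of at least $t/2$ grids, contains $s$ cells of one column.

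Fix $c\ge0$. The \emph{level} of a grid is the minimum, over its columns, of the $s$th smallest cost in the column. Let $\lambda$ be the $(t/2)$th smallest level. Some decoy costs at most $ts\lambda/2\le tm\lambda/16$.

Fix $t/2$ grids of level at least $\lambda$. In each of their columns, at least half of the cells cost at least $\lambda$. The number of such cells on a uniform line has mean at least $K/2$ and variance at most $K/4$. By Chebyshev's inequality, it is below $K/4$ with probability at most $4/K$. This happens in $t/4$ or more of the fixed grids with probability at most
\[
\eta:=2^{t/2}(4/K)^{t/4}=O(n^{-\xi t/8})=o(n^{-\nu}).
\]
Otherwise $\alpha c^Tx^*\ge\alpha tK\lambda/16\ge tm\lambda/16$, and $c$ does not expose $x^*$. So Lemma~\ref{l-hide} applies.

Let $c^0=0$. Impose $0\le u\le\one$ and $u(\Lambda)\le1$ for every line $\Lambda$, and repeat the upper bounds of the unused coordinates as rows of $A$. Then $f(x^*)\le t$. Given a decoy, the indicator vector of its $ts/2$ defining cells is a feasible $u$. Hence every decoy has ratio at least $s/2=\Omega(\sqrt{\alpha n/t})$.
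\end{proof}

\begin{theorem}\label{t-rows}
Let $N\ge2$, $t:=2\lceil\log_2(4(N+1))\rceil$ and $\alpha\le n/t$. Any ratio achieved with $N$ queries is
\begin{itemize}
\item[(i)] $\Omega(\alpha+\sqrt{\alpha n/\log N})$ for $\cC_2$ with $k=n$;
\item[(ii)] $\Omega(\alpha+(\alpha n/\log N)^{1/4})$ for $\cC_3$, and hence for $\cC_4$ with $k=n$, even if $D^{-1}>0$.
\end{itemize}
For $\alpha\ge2$, both bounds hold even if the reduction may also query an $\alpha$-\Ancrr\ verifier.
\end{theorem}
\begin{proof}
Note that $\alpha\le\sqrt{\alpha n/t}$. Let $m$ be the largest multiple of $16$ not exceeding $\frac12\sqrt{\alpha n/t}$. If $m=0$, the claimed bounds are constants and there is nothing to prove. Otherwise $m=\Theta(\sqrt{\alpha n/t})$ and $m=\Omega(\alpha)$. Put $K:=\lceil m/\alpha\rceil$, $s:=tm/16$ and $\kappa:=\max\{1,\alpha/2\}$. Use $t$ grids, which have $tKm\le n/4+tm\le n$ cells.

A decoy is a set meeting at least $s$ of the $tm$ rows. The decoys are the spanning sets of a truncated partition matroid. The set $x^*$ consists of one independent uniform row in each grid.

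Fix $c\ge0$, and let $\lambda$ be the $s$th smallest of the row minima. Some decoy costs at most $s\lambda$. Fewer than $s$ rows have minimum below $\lambda$, so $x^*$ contains at most $t/16$ of them in expectation. By independence, it contains $t/2$ or more with probability at most
\[
\frac{(t/16)^{t/2}}{(t/2)!}\le(e/8)^{t/2}\le\frac1{4(N+1)}.
\]
Otherwise $\kappa c^Tx^*\ge\frac\alpha2\cdot\frac t2K\lambda\ge s\lambda$, and $c$ does not expose $x^*$. By Lemma~\ref{l-hide}, the reduction finds a member of $\cS\setminus\cB$ with probability at most $1/4$. It remains to compare the decoys with $x^*$.

For (i), take $c^0=0$ and $\bC=I$. Require the entries of $\delta$ to sum to at most $1$ in each row, and to be at most $1$ on unused coordinates. Then $f(x^*)=t$, while decoys have $f\ge s$. The ratio is at least $m/16$.

For (ii), let $E_{ij}=1$ if $i$ and $j$ are cells of the same row, and $E_{ij}=0$ otherwise. The matrix
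\[
D^{-1}:=\frac{E}{\sqrt K}+\frac{I+\one\one^T}{n+1}
\]
is positive definite and has positive entries. For $u\ge0$ we have
\[
\|D^{-1}u\|_2^2\ge\frac{\|Eu\|_2^2}K=\sum_{\text{rows }\Lambda}u(\Lambda)^2,
\]
so $g(x^*)\le\sqrt t$ by Cauchy--Schwarz. If $u$ is the indicator vector of $s$ cells in distinct rows, then $\|D^{-1}u\|_2\le2\sqrt s$, because the second term of $D^{-1}$ has operator norm $1$. So every decoy has $g\ge\sqrt s/2$.

With $c^0=0$, the ratio is at least $\sqrt m/8$. With $c^0=\one$, we have $f(x^*)\le2tK$ and decoys have $f\ge s$, so the ratio is at least $m/(32K)=\Omega(\alpha)$. The larger of these two bounds proves (ii).
\end{proof}

\begin{remark}
Theorems~\ref{t-log} and~\ref{t-rows} determine the trade-off between queries and ratio for $\cC_3$. For large $n$, $N\ge n^7$ and $\alpha\le n/t$, the best ratio achievable with $N$ queries is $\Theta(\alpha+(\alpha n/\log N)^{1/4})$. All lower bounds in this section concern black-box access, and leave room for better algorithms for specific problems.
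\end{remark}

\end{document}
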